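# A Short Proof that Two-Index Vacillatory Learning Can Be Simulated Without U-Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is non U-shaped if it never replaces a correct hypothesis by an incorrect one. Carlucci, Case, Jain and Stephan proved that a class learnable from text with vacillation between two grammars has a non U-shaped behaviourally correct learner, and that this fails for three grammars. This paper gives a short, self-contained proof. The enumerations of two grammars are merged into one increasing chain of finite sets, and the learner chooses its hypothesis by comparing the data with the current member of that chain. The counterexample for three grammars and the collapse of the non U-shaped vacillatory hierarchy are also proved.

## 1 Introduction and Motivation

In Gold's model [11], a machine reads a listing of a recursively enumerable language and conjectures a grammar after each item. A *behaviourally correct* (**TxtBc**) learner must be right from some point on. A *vacillatory* ($\mathbf{TxtFex}_b$) learner must, in addition, eventually use at most $b$ grammars. The case $b=1$ is *explanatory* (**TxtEx**) learning. Case [6] showed that each increase of $b$ makes more classes learnable.

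Children sometimes acquire a correct form, lose it and acquire it again. This has prompted the question whether some learning tasks require such U-shapes; see [4] for a survey. Baliga, Case, Merkle, Stephan and Wiehagen [2] showed that explanatory learners can do without them, whereas behaviourally correct learners cannot [2,10]. Carlucci, Case, Jain and Stephan [5] settled the vacillatory case. With the prefix **NUSh** indicating non U-shaped learning, their main results are
$$\mathbf{TxtFex}_2\subseteq\mathbf{NUShTxtBc},\qquad \mathbf{TxtFex}_3\not\subseteq\mathbf{NUShTxtBc},\qquad \mathbf{NUShTxtFex}_b=\mathbf{TxtEx}.$$

The first statement is by far the hardest, and the proof in [5] is the only one I know. It converts the given learner into a team, normalizes the team and the enumerations of its hypotheses, and applies a uniform learner for pairs of languages (Theorems 6 and 16, Proposition 19, and Theorems 20 and 21 there). That learner calls its own previous hypothesis recursively and is governed by six interacting enumeration conditions.

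The proof below keeps from [5] the plan of reducing to pairs of languages. It also keeps the idea that a hypothesis should lag behind the set it simulates unless the data exhaust that set. Two changes simplify the argument.

- A vacillatory learner can be locked onto a set of indices that are *all* correct. One may therefore test stability on the union of the languages they enumerate. This removes the teams and the search for their reliable members.
- Two enumerations determine a chain $S_0\subsetneq S_1\subsetneq\cdots$ whose members are taken from each in turn. The current member serves as a provisional tell-tale in the sense of Angluin [1]. This gives an explicit formula for the hypotheses, with no reference to earlier hypotheses and no preparation of the enumerations.

Section 2 contains the definitions and the locking lemma. Section 3 gives the reduction and derives the collapse. Sections 4 and 5 treat two and three indices. The three main statements are proved from basic recursion theory alone. The additional results of [5] on teams are not considered.

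## 2 Preliminaries

Let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering of the partial recursive functions and let $W_e$ be the domain of $\varphi_e$. The finite set $W_{e,t}$ consists of the elements enumerated into $W_e$ by stage $t$. For a finite set $F$ of indices, put $W_F=\bigcup_{e\in F}W_e$ and $W_{F,t}=\bigcup_{e\in F}W_{e,t}$. Indices for uniformly r.e. sets are obtained by the s-m-n theorem without further mention.

Sequences have entries in $\mathbb N\cup\{\#\}$, where $\#$ is a pause. The set of numbers in $\sigma$ is $\mathrm{content}(\sigma)$, and $\mathrm{seg}(L)$ is the set of finite sequences with content contained in $L$. A *text* for $L$ is an infinite sequence $T$ with content $L$. Its first $n$ entries form $T[n]$.

**Definition 1** [2,5,6,11] A *learner* is a total recursive map $\mathbf M$ from finite sequences to indices. In each clause below, $L$ ranges over a class $\mathcal L$ and $T$ over the texts for $L$.

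- $\mathbf M$ **TxtBc**-learns $\mathcal L$ if $W_{\mathbf M(T[n])}=L$ for almost all $n$.
- $\mathbf M$ $\mathbf{TxtFex}_b$-learns $\mathcal L$ if, for each $L$ and $T$, some set of at most $b$ indices for $L$ contains $\mathbf M(T[n])$ for almost all $n$. For $b=*$ the set need only be finite. **TxtEx** means $\mathbf{TxtFex}_1$.
- Such a learner is *non U-shaped* if $W_{\mathbf M(T[n])}=L$ always implies $W_{\mathbf M(T[n+1])}=L$.

The name of a criterion also denotes the collection of classes learnable under it.

Let $\mathbf M$ be a $\mathbf{TxtFex}_b$-learner for $\mathcal L$, with $b$ finite. A *candidate* is a pair $(\sigma,F)$ consisting of a finite sequence and a nonempty set of at most $b$ indices. It is *stable on* a set $Z$ if $\mathbf M(\sigma\tau)\in F$ for all $\tau\in\mathrm{seg}(Z)$. Parts (a) and (b) of the next lemma are the usual facts on locking and stabilizing sequences [3,6,9]. Part (c) is used in the same way in [5].

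**Lemma 2**

(a) *Every $L\in\mathcal L$ has a candidate $(\sigma,F)$, stable on $L$, such that $\sigma\in\mathrm{seg}(L)$ and all members of $F$ are indices for $L$.*

(b) *If $L\in\mathcal L$, $\sigma\in\mathrm{seg}(L)$ and $(\sigma,F)$ is stable on $L$, then $F$ contains an index for $L$.*

(c) *There is a recursive set $E$ such that no union of $E$ with a finite set belongs to $\mathcal L$.*

**Proof.** For (a) and (b), fix a text $T$ for $L$.

(a) List the nonempty sets of at most $b$ indices for $L$ as $F_0,F_1,\ldots$, each infinitely often. If (a) fails, start with the empty sequence $\sigma_0$ and choose $\sigma_{n+1}\in\mathrm{seg}(L)$ extending $\sigma_nT(n)$ with $\mathbf M(\sigma_{n+1})\notin F_n$. The $\sigma_n$ form a text for $L$ on which $\mathbf M$ is outside each listed set infinitely often, a contradiction.

(b) On the text $\sigma T$, almost all hypotheses are correct and lie in $F$.

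(c) If $\mathbb N\notin\mathcal L$, take $E=\mathbb N$. Otherwise apply (a) to $\mathbb N$ and take $E=\mathrm{content}(\sigma)$. By (b), the only member of $\mathcal L$ containing this finite set is $\mathbb N$. ∎

## 3 Vacillatory Learning Without U-Shapes

The next theorem reduces learning $\mathcal L$ to choosing among $b$ given indices. It spoils hypotheses that rest on an unstable candidate. This device appears in [5] and is known as *poisoning* [7,12].

**Theorem 3** *Let $\mathcal L\in\mathbf{TxtFex}_b$, with $b$ finite. Let $\mathbf U$ be a recursive function with $W_{\mathbf U(F,\rho)}\subseteq W_F$ for all finite sequences $\rho$ and all $F$ with $1\le|F|\le b$. Then there is a learner $\mathbf N$ with the following property. For every text $T$ for an $L\in\mathcal L$, there are a number $n_0$ and a set $F$ of at most $b$ indices, one of them for $L$, such that*

(a) *$W_{\mathbf N(T[n])}=W_{\mathbf U(F,T[n])}$ for $n\ge n_0$;*

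(b) *$W_{\mathbf N(T[n])}\ne L$ for $n<n_0$.*

*If $\mathbf U$ ignores its second argument, then $\mathbf N(T[n])$ is constant for $n\geq n_0$.*

**Proof.** Take $\mathbf M$ and $E$ as in Lemma 2, fix an effective list of the candidates and write $D_n=\mathrm{content}(T[n])$. Call $(\sigma,F)$ *refuted at $n$* if
$$\mathbf M(\sigma\tau)\notin F\quad\text{for some }\tau\in\mathrm{seg}(D_n\cup W_{F,n})\text{ with }|\sigma\tau|\le n .$$
This is decidable from $T[n]$, and a refuted candidate stays refuted. A candidate is never refuted exactly when it is stable on $L\cup W_F$.

On input $T[n]$, the learner $\mathbf N$ holds a candidate $p_n$. It keeps $p_{n-1}$ unless that is refuted at $n$. In that event, and when $n=0$, it takes the first candidate which has $\sigma\in\mathrm{seg}(D_n)$ and is not refuted at $n$. One exists, since any candidate with $\sigma=\#^{n+1}$ qualifies.

From $p_n=(\sigma,F)$ and the index $\mathbf U(F,T[n])$, the learner computes and outputs an index for the following enumeration.

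> Copy $W_{\mathbf U(F,T[n])}$ while searching for a $\tau\in\mathrm{seg}(W_F)$ with $\mathbf M(\sigma\tau)\notin F$. If one is found, stop copying and enumerate $E$.

Thus the conjectured set is $W_{\mathbf U(F,T[n])}$ if $p_n$ is stable on $W_F$, and lies outside $\mathcal L$ otherwise.

The candidate from Lemma 2(a) has $W_F=L$, so it is never refuted. Once the content of its sequence has appeared, no candidate later in the list is newly chosen. As discarded candidates do not return, $p_n$ has a constant value $(\sigma,F)$ from some least $n_0$ on. This value is never refuted, so it is stable on $L\cup W_F$. That gives (a), and Lemma 2(b) gives an index for $L$ in $F$. The final sentence of the theorem also follows.

For (b), suppose $W_{\mathbf N(T[n])}=L$ and let $p_n=(\sigma',F')$. Since $L\in\mathcal L$, the candidate $p_n$ is stable on $W_{F'}$ and $L=W_{\mathbf U(F',T[n])}\subseteq W_{F'}$. Hence $p_n$ is never refuted, and $n\ge n_0$. ∎

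The collapse follows at once. The case $b=1$ is due to [2], and the second half of the proof is essentially that of [5].

**Corollary 4** [2,5] $\mathbf{NUShTxtFex}_b=\mathbf{TxtEx}$ *for all* $b\in\{1,2,\ldots,*\}$.

**Proof.** Theorem 3 with $b=1$ and $\mathbf U(\{e\},\rho)=e$ gives a non U-shaped **TxtEx**-learner for any class in **TxtEx**.

Conversely, simulate a non U-shaped vacillatory learner and output, among its hypotheses so far, the one whose first occurrence is latest. Only finitely many hypotheses occur, so the output converges. The limit first occurs no earlier than the first correct hypothesis, and is therefore correct. ∎

Since $\mathbf{TxtEx}\subsetneq\mathbf{TxtFex}_b$ for $b\in\{2,3,\ldots,*\}$ [6], forbidding U-shapes restricts each of these criteria.

## 4 Vacillation Between 2 Indices

It remains to learn two given r.e. sets. They will take turns at properly extending a finite set $S$. If they do so forever, they are equal and there is nothing to decide. Otherwise the last $S$ tells the learner which one to conjecture. The construction ensures that a hypothesis which happens to be correct before then is not lost.

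**Theorem 5** *There is a recursive function $\mathbf U$ such that, for every set $F$ of one or two indices, $\mathbf U(F,\cdot)$ is a non U-shaped **TxtBc**-learner for $\{W_e:e\in F\}$, and $W_{\mathbf U(F,\rho)}\subseteq W_F$ for all $\rho$.*

**Proof.** Let $A=W_{\min F}$ and $B=W_{\max F}$. Put $X^k=A$ for even $k$ and $X^k=B$ for odd $k$. A subscript $t$ on any of these sets denotes its part enumerated by stage $t$.

*The chain.* Let $t_0=0$ and define
$$S_k=X^k_{t_k},\qquad t_{k+1}=\min\{t\ge t_k: S_k\subsetneq X^{k+1}_t\}.$$
If there is no such $t$, put $t_{k+1}=\infty$ and end the chain at $S_k$. The chain increases strictly, and every member that has a successor is contained in $A\cap B$.

*Phase $k$* consists of the numbers $n$ with $t_k\le n<t_{k+1}$, and may be empty. Only finitely many $k$ satisfy $t_k\le n$, because the corresponding $S_k$ are distinct subsets of $A_n\cup B_n$. So each $n$ lies in a unique phase, which can be computed.

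For a nonempty phase $k$, abbreviate $S=S_k$, $X=X^k$ and $Y=X^{k+1}$. Let $X'$ and $Y'$ be the parts of $X$ and $Y$ enumerated at stages $t<t_{k+1}$. These sets are uniformly r.e. They equal $X$ and $Y$ if the phase is the last one, and are finite otherwise. The definitions of $S_k$ and $t_{k+1}$ give
$$S\subseteq X',\quad\text{and }S\text{ is not a proper subset of }Y'. \tag{1}$$
One of $A_{t_k},B_{t_k}$ is $S$ and the other is contained in $Y'$. Hence
$$S\text{ is a proper subset of neither }A_{t_k}\text{ nor }B_{t_k}. \tag{2}$$

*The learner.* Let $\rho$ have content $D$ and length in phase $k$. Put
$$G(\rho)=\begin{cases}Y'&\text{if }S\not\subseteq D,\\ S&\text{if }S=D,\\ X'-\{\max(X'-D)\}&\text{if }S\subsetneq D.\end{cases}$$
In the third line, nothing is removed if $X'-D$ is empty or infinite. That set is uniformly r.e.: list $x\in X'$ when $x\in D$ or when a larger element of $X'-D$ has appeared. Let $\mathbf U(F,\rho)$ be an index for
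$$H(\rho)=G(\rho)\cup\bigcup\{S_l: l\ge k+2\text{ and }S_{l+2}\text{ exists}\}.$$
Clearly $H(\rho)\subseteq A\cup B=W_F$.

If the chain is infinite, then $t_k\to\infty$. Its union is therefore $A$, by the even terms, and also $B$, by the odd terms. So $H(\rho)=A=B$ for every $\rho$, and we are done.

Suppose that the chain ends at $S_m$, and fix a text $T$ for $L\in\{A,B\}$. In a phase $k\le m-4$ we have $G(\rho)\subseteq X'\cup Y'\subseteq S_{k+2}$, and so
$$H(\rho)=S_{m-2}\subsetneq S_{m-1}\subseteq A\cap B\subseteq L .$$
These initial hypotheses are all wrong. In all later phases $H=G$. Write $G_n=G(T[n])$ and $D_n=\mathrm{content}(T[n])$. It now suffices to show that $G_n=L$ for large $n$, and that $G_n=L$ implies $G_{n+1}=L$. Consider any nonempty phase.

(Case 1) $S\not\subseteq L$. As $S\subseteq X$, we have $L=Y$. Then $S\not\subseteq Y$, so the phase is the last one. Also $S\not\subseteq D_n$, so $G_n=Y'=L$ throughout the phase.

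(Case 2) $S=L$. Within the phase, $G_n$ is the fixed set $Y'$ while $D_n\neq L$, and is $L$ afterwards. So a correct value is not lost within the phase. If the phase is the last one, then eventually $D_n=L$, since $L$ is finite. Otherwise the next nonempty phase has a strictly larger $S$ and falls under Case 1.

(Case 3) $S\subsetneq L$. By (1), $Y'\ne L$. Thus $G_n=L$ holds exactly when
$$S\subsetneq D_n\quad\text{and}\quad L=X'-\{\max(X'-D_n)\}. \tag{3}$$
Condition (3) persists within the phase. Indeed, a removed element is outside $L$, so it never appears in the data and remains the maximum. If instead $X'-D_n$ is empty or infinite, it stays so.

If the phase is the last one, then $Y=Y'\ne L$, so $X'=X=L$. For large $n$ we have $S\subsetneq D_n$, and $L-D_n$ is empty or infinite. So (3) holds.

Otherwise let $n$ be the final number of the phase and suppose that (3) holds at $n$. Let $\tilde S$ be the chain member of the nonempty phase beginning at $n+1$. If $\tilde S\not\subseteq L$, then $G_{n+1}=L$ by Case 1. If $\tilde S\subseteq L$, then
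$$\tilde S\subseteq L\subseteq X'\subseteq X_{n+1},$$
and (2), applied to the new phase, forces equality throughout. So nothing was removed from the finite set $X'=L$ in (3), which means $D_n=L$. Hence $D_{n+1}=L=\tilde S$ and $G_{n+1}=L$. ∎

**Theorem 6** [5] $\mathbf{TxtFex}_2\subseteq\mathbf{NUShTxtBc}$.

**Proof.** Apply Theorem 3 with $b=2$ and the function $\mathbf U$ of Theorem 5. On a text for a language $L$ in the class, $\mathbf N$ is wrong before $n_0$. From $n_0$ on it conjectures the same sets as a non U-shaped **TxtBc**-learner for $L$. ∎

## 5 Vacillation Between 3 Indices

The following diagonalization is the one of [5], which in turn draws on [10]. Here each machine is given its own column of $\mathbb N$, which avoids coding the indices of the diagonal sets into their elements.

**Theorem 7** [5] $\mathbf{TxtFex}_3\not\subseteq\mathbf{NUShTxtBc}$.

**Proof.** Code finite sequences by numbers, so that every learner is some $\varphi_e$, and fix a recursive pairing function $\langle\cdot,\cdot\rangle$. For each $e$, let $L_e=\{\langle e,x\rangle:x\in\mathbb N\}$. Write $\sigma_n=\langle e,0\rangle\ldots\langle e,n\rangle$ and $C_n=\mathrm{content}(\sigma_n)$. Enumerate $I_e,J_e\subseteq L_e$, uniformly in $e$, as follows.

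1. Search for an $n$, larger than those chosen before, such that $C_n$ contains everything enumerated into $J_e$ so far, $\varphi_e(\sigma_n)$ is defined and $C_n\subsetneq W_{\varphi_e(\sigma_n)}$. Enumerate $C_n$ into both $I_e$ and $J_e$.
2. Copy $W_{\varphi_e(\sigma_n)}$ into $J_e$. If an element outside $L_e$ appears, omit it, stop copying and return to step 1.

Let $\mathcal L=\{I_e,J_e,L_e:e\in\mathbb N\}$.

A $\mathbf{TxtFex}_3$-learner for $\mathcal L$ outputs a fixed index for $\emptyset$ until a datum reveals $e$. It then computes one index for each of $I_e,J_e,L_e$. On $T[n]$ it outputs one of these three whose stage-$n$ enumeration agrees with $\mathrm{content}(T[n])$ on the longest initial segment of $\{0,\ldots,n\}$. This length tends to infinity for a correct index and is bounded for an incorrect one. So almost all outputs are correct.

Now let $\mathbf M=\varphi_e$ be any **TxtBc**-learner for $\mathcal L$. Then $W_{\mathbf M(\sigma_n)}=L_e$ for all large $n$. Hence every search in step 1 succeeds, and there are only finitely many returns from step 2. For the last $n$ chosen,
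$$I_e=C_n\subsetneq W_{\mathbf M(\sigma_n)}=J_e .$$
As $\sigma_n\#\#\ldots$ is a text for $I_e$, some $\mathbf M(\sigma_n\#^r)$ is an index for $I_e$. On a text for $J_e$ beginning with $\sigma_n\#^r$, the learner is correct at $\sigma_n$ and incorrect at $\sigma_n\#^r$. So $\mathbf M$ is U-shaped. ∎

## 6 Summary and Final Discussion

The main results of [5] have been recovered in full.

- $\mathbf{NUShTxtFex}_b=\mathbf{TxtEx}$ for $b\in\{1,2,\ldots,*\}$.
- $\mathbf{TxtFex}_2\subseteq\mathbf{NUShTxtBc}$.
- $\mathbf{TxtFex}_b\not\subseteq\mathbf{NUShTxtBc}$ for $b\in\{3,4,\ldots,*\}$, since these criteria contain $\mathbf{TxtFex}_3$.

The reduction of Section 3 holds for every finite $b$, so the boundary between two and three lies entirely in Theorem 5. It is most visible in Case 1. Once the chain has outgrown the target, the set that supplied $S$ is excluded, and only one possibility is left. With three sets, two possibilities may remain, and Theorem 7 shows that a U-shape can then be forced.
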